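\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Early termination of the distributed biased min-consensus protocol is PSPACE-hard on unit-weight strips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed biased min-consensus (DBMC) protocol finds shortest paths by a local rule in continuous time. When its gain diverges at a pre-specified deadline, it must be terminated early, and it has been asked whether the known sufficient termination time can be made tight on structured graphs. We show that doing so is PSPACE-hard. Our graphs form one periodic family of undirected strips with unit weights and bounded degree. Only the overestimated initial state varies; it is written in binary and may be exponentially large. On these graphs, the protocol can find and lose the shortest paths exponentially many times. Deciding whether its paths are correct at a fixed time is PSPACE-complete, given a promised decision margin. Moreover, it is PSPACE-hard to distinguish a run that is correct from a fixed time onward from a run that is wrong until almost the known termination time, with time measured by the integral of the gain. The constructions tolerate edge disturbances of the order of the inverse diameter. Hardness also holds on weighted acyclic strips in which all non-source nodes start from the same value.
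\end{abstract}

\section{Introduction}

Shortest path lengths are the solution of Bellman's equation~\cite{bellman}, in which each node refers only to its neighbors. The distributed biased min-consensus (DBMC) protocol of Zhang and Li~\cite{zhang} turns this equation into a flow: every node moves its estimate toward the best offer made by a neighbor, and that neighbor is its current parent. A routing or planning layer that uses the protocol reads these parents. It therefore needs to know when they are correct.

Most of the theory concerns the estimates. Global stability and ultimate bounds are known in discrete time~\cite{abf}. In continuous time, asymptotic stability was proved in~\cite{zhang} and regional exponential stability in~\cite{lyap}. A gain that diverges at a deadline gives convergence in pre-specified time (PT)~\cite{pt}. Recent work treats general path costs and avoids the singularity by means of a different, non-Lipschitz update~\cite{gabf}.

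The parents were studied by Huang, Zhou and Mo~\cite{hzm}. Since disturbances make the diverging gain harmful, they stop the protocol before the deadline, at a time computed from the diameter, the largest initial error, the disturbance bounds and the path length gap. They leave open how to tighten this condition, particularly on structured topologies. A tight condition seems a reasonable goal. The flow is monotone and nonexpansive, its limit is easy to compute, and the synchronous discrete iteration reaches that limit from any overestimate in fewer rounds than there are nodes.

This paper shows that a tight and efficiently computable termination time does not exist unless $\mathrm{P}=\mathrm{PSPACE}$. Let $\tau$ denote the integral of the gain, and let $\bar\tau$ be the termination bound of~\cite{hzm} on this scale, as recalled in~\eqref{eq:bar}. We fix one periodic family of undirected unit-weight graphs of bounded degree, allow overestimated initial states written in binary, and prove the following.
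\begin{itemize}
\item Correct identification can be gained and lost $2^{\Omega(|V|)}$ times before $\tau=1$, where $|V|$ is the number of nodes (Theorem~\ref{thm:flap}).
\item For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish runs that are correct for all $\tau\ge3$ from runs that are wrong for all $\tau\le(1-\varepsilon)\bar\tau$ (Theorem~\ref{thm:gap}). With a promised margin, deciding correctness at a given time is PSPACE-complete (Theorem~\ref{thm:complexity}).
\item The same hardness holds with a common initial value, on weighted acyclic strips (Theorem~\ref{thm:uniform}).
\end{itemize}
The initial errors in these results are exponentially large compared with the path length gap. For the decision problem this is unavoidable unless $\mathrm{P}=\mathrm{PSPACE}$, because it has a pseudo-polynomial algorithm (Remark~\ref{re:scope}).

The closest complexity result is Kawamura's theorem that Lipschitz differential equations can have PSPACE-complete solutions~\cite{kawamura}, which matches an upper bound of Ko~\cite{ko}. We borrow Kawamura's idea of running through the values of each quantified variable in the mirrored order $0,1,1,0$, so that an integrator can erase what it has stored. His vector field, however, is a specially designed computable function that evaluates a Boolean formula by itself. Hardness is also known for predicting the simplex method~\cite{simplex} and value iteration~\cite{vi}, both run for exponentially many steps. For continuous-time Markov decision processes, Majumdar, Salamati and Soudjani~\cite{ctmdp} give a reduction from the bounded continuous Skolem problem by embedding linear systems in the transition rates.

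DBMC has none of these resources. A node cannot add two estimates, negate one or rescale one, and the network has no oscillating input. Our main task is to build exponentially fast clocks and exact logic from minima and integrals alone, with a bounded number of nodes at each distance from the source.

Section~\ref{sec:pre} defines the graphs and the termination problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:example} works through one logic gate, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}

Let $G=(V,E)$ be a finite directed graph with weights $w_{ij}>0$ and out-neighbor sets $\mathcal N_i$. An undirected edge stands for two opposite directed edges. The sources form a nonempty set $S_1$, and $S_2=V\setminus S_1$.

\begin{assumption}\label{ass:graph}
Some source can be reached from every node.
\end{assumption}

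The distance $p_i$ from $i$ to $S_1$ vanishes on $S_1$ and satisfies
\begin{equation}\label{eq:bellman}
p_i=\min_{j\in\mathcal N_i}\{p_j+w_{ij}\},\qquad i\in S_2 .
\end{equation}

\begin{definition}
The minimizers in~\eqref{eq:bellman} form the set $\mathcal P_i$ of true parents of $i$. The effective diameter $D=\mathcal D(G)$ is the largest number of nodes on a shortest path from a node to $S_1$.
\end{definition}

Our graphs depend on an absolute constant $W$, which is fixed in Section~\ref{sec:main}, and on a length $L\ge1$.

\begin{definition}\label{def:strip}
The strip $\Gamma_L$ is the undirected unit-weight graph with the following nodes and edges:
\begin{enumerate}
\item nodes $(\ell,\alpha,\beta)$ with $0\le\ell\le L$ and $1\le\alpha,\beta\le W$, where, for $\ell<L$, $(\ell,\alpha,\beta)$ is adjacent to every $(\ell+1,\beta,\beta')$;
\item a single source $o$, and a node $o'$ adjacent to $o$ and to every $(0,\alpha,\beta)$;
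\item a path $\pi_0,\dots,\pi_L$, with $\pi_0$ adjacent to $o$;
\item a node $v$ adjacent to $\pi_L$ and to $v'=(L,2,1)$.
\end{enumerate}
\end{definition}

Apart from its two ends, $\Gamma_L$ repeats one fixed pattern. It has $O(L)$ nodes and bounded degree. Its distances are
\[
p_{o'}=1,\quad p_{(\ell,\alpha,\beta)}=\ell+2,\quad p_{\pi_\ell}=\ell+1,\quad p_v=L+2 .
\]
Thus $D=L+3$ and $\mathcal P_v=\{\pi_L\}$.

\subsection{Problem Statement}

The perturbed DBMC keeps $x_i=0$ on $S_1$ and obeys
\begin{equation}\label{eq:dbmc}
\dot x_i=-\eta(t)\Big(x_i-\min_{j\in\mathcal N_i}\{x_j+w_{ij}+u_{ij}(t)\}\Big)
\end{equation}
for $i\in S_2$ and $0\le t<T_s$. The PT gain of~\cite{pt,hzm} is
\begin{equation}\label{eq:gain}
\eta(t)=\gamma+\frac{2+2h}{T_s-t},\qquad \gamma>0,\quad h>-\tfrac12 .
\end{equation}
We measure time by the accumulated gain $\tau=\int_0^t\eta$, which is $\ln\phi(t)$ in the notation of~\cite{hzm}. In this variable, \eqref{eq:dbmc} has gain $1$ and runs on $[0,\infty)$. Our results therefore hold for every positive continuous gain with divergent integral, including a constant gain on $[0,\infty)$. Solutions are unique because the right-hand side is Lipschitz in $x$.

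\begin{assumption}\label{ass:over}
The errors $e_i=x_i-p_i$ satisfy $e_i(0)\ge0$. We write $\chi_0=\max_i e_i(0)$.
\end{assumption}

\begin{assumption}\label{ass:dist}
The disturbances are continuous and satisfy $|u_{ij}|\le u:=1/(8D)$.
\end{assumption}

\begin{definition}\label{def:margin}
The offer of $j\in\mathcal N_i$ to $i$ is $x_j+w_{ij}+u_{ij}$. For $i\in S_2$, the margin $\Delta_i(\tau)$ is the smallest offer from $\mathcal N_i\setminus\mathcal P_i$ minus the smallest offer from $\mathcal P_i$, with $\min\emptyset=+\infty$. Put $\Delta=\min_{i\in S_2}\Delta_i$.
\end{definition}

Correct identification in the sense of~\cite{hzm} means that every best offer comes from a true parent. This is the condition $\Delta(\tau)>0$.

We next recall the known termination bound. Suppose that all weights are at least $1$, that $p_j+w_{ij}\ge p_i+1$ for $j\in\mathcal N_i\setminus\mathcal P_i$, and that lowering all weights by $u$ does not increase the effective diameter. Unit-weight graphs have these properties. Under Assumptions~\ref{ass:graph}--\ref{ass:dist}, Theorem~2 of~\cite{hzm} gives
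\[
-(D-1)u\le e_i(\tau)\le(D-1)u+\chi_0e^{-\tau}\sum_{k<D}\frac{\tau^k}{k!} .
\]
For $q\ge2$ the sum is at most $q^De^{\tau/q}$. Hence $\Delta\ge1-2Du-\chi_0q^De^{-(1-1/q)\tau}$. For $\chi_0\ge1$ it follows that $\Delta(\tau)\ge1/2$ whenever
\begin{equation}\label{eq:bar}
\tau\ge\bar\tau:=\min_{q\ge2}\ \frac{q}{q-1}\ln\big(4\chi_0q^D\big).
\end{equation}
This is the rule of~\cite[Theorem~3]{hzm} with simplified constants. For the best $q$, the time given there has accumulated gain at most $\bar\tau+\gamma T_s$. The question is whether full knowledge of the graph and the initial state lets one compute a substantially earlier time when there is one.

\section{Main Results}\label{sec:main}

Assumptions~\ref{ass:graph}--\ref{ass:dist} are in force. Theorems~\ref{thm:flap}, \ref{thm:gap} and~\ref{thm:uniform} hold for every admissible disturbance, including zero. The lemmas are proved in the Appendix. We write $y_+=\max\{y,0\}$, and constants in $O(\cdot)$ are absolute.

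\subsection{Embedding Programs in the Protocol}

After multiplication by $e^\tau$, an error evolves by integrating a minimum of other errors. We first isolate this operation.

\begin{definition}\label{def:program}
A program of width $W$ and depth $L$ consists of functions $F_{\ell\alpha}$ on $[0,\infty)$, called lanes, with $0\le\ell\le L$ and $1\le\alpha\le W$. They satisfy $F_{0\alpha}=0$ and
\begin{equation}\label{eq:program}
F_{\ell+1,\beta}(s)=\int_0^s\min_\alpha\{F_{\ell\alpha}(y)+c_{\ell\alpha\beta}\}\,\mathrm dy .
\end{equation}
The coefficients lie in $\mathbb R\cup\{+\infty\}$, and each minimum has a finite term. Lane $1$ is zero at every level $\ell$. The output is $Y=F_{L2}$. A signal at level $\ell$ is a finite function of the form $\min_\alpha\{F_{\ell\alpha}+c_\alpha\}$.
\end{definition}

\begin{remark}\label{re:closure}
The signals at a given level include the constants, and are closed under taking minima and adding constants. Any antiderivative of a signal at level $\ell$ becomes a signal at level $\ell+1$, at the cost of one lane. All our constructions use only these operations. Unused lanes are set to zero.
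\end{remark}

The next lemma lets the output of a program control the choice of parent at $v$.

\begin{lemma}\label{lem:embed}
Consider a program whose finite coefficients have absolute value at most an integer $R\ge1$. Let $H,N\ge2$ be integers and $Z=2R(1+2N)^L$. There is an initial state on $\Gamma_L$, with entries in $\frac18\mathbb Z$ and
\begin{equation}\label{eq:chi}
2^N\le\chi_0\le(3L+5)2^NZ,
\end{equation}
such that, for $0\le\tau\le2N$ and every admissible disturbance, $\Delta_i(\tau)\ge1/2$ for all $i\in S_2\setminus\{v\}$ and
\begin{equation}\label{eq:readout}
\Big|\Delta_v(\tau)-1-e^{-\tau}\big(2^NH^{-L}Y(H\tau)-5\big)\Big|\le\frac12 .
\end{equation}
The state is computable in time polynomial in $L$, $N$, $\log H$ and $\log R$ from approximations of the finite coefficients within $2^{-N-4}$.
\end{lemma}

\subsection{Repeated Loss of the Shortest Path}

Fix a power of two $H\ge4$, and put
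\[
K=4\log_2H,\qquad m_\ell=(432H^2)^{-\ell}.
\]
The mass of a pulse is its integral. The pulse $\varrho(y)=3(1-16y^2)_+$ has mass $1$ and support $[-\frac14,\frac14]$.

\begin{definition}
A function $g\ge0$ on $\mathbb R$ is available at level $\ell$ if $-g$ agrees on $[0,\infty)$ with a signal at level $\ell$. The clock of period $Q$, phase $\xi$ and mass $M$ is
\[
C_{Q,\xi,M}(s)=M\sum_{k\in\mathbb Z}\varrho(s-\xi-kQ).
\]
Periods are always powers of two with $4\le Q\le H$.
\end{definition}

The maximum of two functions available at the same level is available there. In particular, their sum is available if their supports do not overlap. This is the only way in which we add two nonconstant functions.

It is convenient to start from slow clocks that run forever. A \emph{seeded program} may declare clocks of period $H$, called seeds, to be available at levels $\ell\ge2$. The negative of a seed may then appear in~\eqref{eq:program} like a lane.

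\begin{lemma}\label{lem:seed}
A seeded program can be turned into a program by adding three lanes at each of two levels per seed. Every original lane and signal is unchanged on $[0,H]$, and is not decreased anywhere on $[0,\infty)$.
\end{lemma}

From the slow seeds we obtain a steady supply of fast clocks.

\begin{lemma}\label{lem:clock}
Fix a period $Q$ and a level $\ell_0\ge K$. Suppose that at each level $\ell\in[\ell_0,\ell_0+K)$ we request at most $J$ clocks, where $J\ge1$. They have period $Q$, arbitrary phases, and masses at most $2Hm_\ell$. A seeded program can make all of them available, using $O(J)$ lanes and seeds at each level in $(\ell_0-K,\ell_0+K)$ and none elsewhere. The constants used, including those from Lemma~\ref{lem:seed}, are $O(H^3)$.
\end{lemma}

We take $W$ large enough for the two bounded-width constructions in Theorem~\ref{thm:flap} and Lemma~\ref{lem:qbf}.

\begin{theorem}\label{thm:flap}
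For every $k\ge1$ there are $L=O(k)$, an initial state on $\Gamma_L$ with $O(k^2)$ bits per node, and times $0<\tau_1<\dots<\tau_{2^{k+1}}<1$ such that $\Delta(\tau_j)\ge1/2$ for odd $j$ and $\Delta(\tau_j)\le-1/2$ for even $j$.
\end{theorem}

\begin{proof}
Take $H=2^{k+2}$ and $L=K+1$. Lemma~\ref{lem:clock} makes $C=C_{4,2,m_K}$ available at level $K$. Let $Y(s)=\int_0^s(m_K/4-C)$. Then $Y(2j-1)=(-1)^{j+1}m_K/4$. By Lemma~\ref{lem:seed}, this remains true for $2j-1\le H$ after the seeds are removed.

Apply Lemma~\ref{lem:embed} with an integer $N=O(k^2)$ such that $2^NH^{-L}m_K/4\ge5$, and put $\tau_j=(2j-1)/H$. For odd $j$, \eqref{eq:readout} gives $\Delta_v(\tau_j)\ge1/2$. For even $j$ it gives $\Delta_v(\tau_j)\le3/2-10/e<-1/2$. All other margins are at least $1/2$. The bit length follows from~\eqref{eq:chi}.
\end{proof}

\subsection{Hardness of Early Termination}

We now encode data in the positions of pulses.

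\begin{definition}\label{def:train}
A set $\mathcal A\subseteq\mathbb Z$ is carried at level $\ell$ if a function $\sum_{k\in\mathcal A}g_k$ is available at that level, where each $g_k$ is continuous, nonnegative, supported in $[k+\frac14,k+\frac34]$, and of mass $m_\ell$. A block of length $P$ is a set $\{kP,\dots,kP+P-1\}$ with $k\in\mathbb Z$.
\end{definition}

The empty set is carried, and so is a finite disjoint union of carried sets. An integrator retains every pulse that it receives, so its value would normally drift with the data. The following gate avoids this by requiring the same number of pulses in every block.

\begin{lemma}\label{lem:gate}
Let $\mathcal A$ be carried at level $\ell$ and have exactly two elements in each block of length $P$. Let $\mathcal B=k_0+Q\mathbb Z$ be disjoint from $\mathcal A$, where $P$ divides $Q$ and $0\le k_0<Q$. Suppose that $C_{Q,k_0+1/2,2Qm_\ell}$ is available at level $\ell$. Then one lane suffices to carry, at level $\ell+1$, the set of all $k\in\mathcal B$ that exceed both elements of $\mathcal A$ in their block. The constants used are $O(H)$ and do not depend on $\mathcal A$.
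\end{lemma}

Consider a quantified Boolean formula
\[
\Phi=\mathsf Q_nz_n\cdots\mathsf Q_1z_1\ \varphi(z_1,\dots,z_n),
\]
where $\mathsf Q_j\in\{\forall,\exists\}$ and $\varphi$ is in conjunctive normal form. Deciding its truth is PSPACE-complete~\cite{qbf}. We write $|\Phi|$ for its length.

\begin{lemma}\label{lem:qbf}
For every $\Phi$ there are a power of two $H$ and a program of width $W$ and depth $L$, with $L$ and $\log H$ polynomial in $|\Phi|$, such that:
\begin{enumerate}
\item if $\Phi$ is false, then $Y=0$ on $[0,\infty)$;
\item if $\Phi$ is true, then $Y\le0$ on $[0,\infty)$ and $Y\le-m_{L-1}$ on $[H,\infty)$.
\end{enumerate}
The finite coefficients are $O(H^3)$. The program can be constructed, with these coefficients given to any number of bits, in time polynomial in $|\Phi|$ and that number.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:gap}
Fix $\varepsilon\in(0,1)$. From a formula $\Phi$ one can compute in polynomial time a length $L$, a rational initial state on $\Gamma_L$, and an integer $\tau_*\ge\max\{3,(1-\varepsilon)\bar\tau\}$ with the following properties.
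\begin{enumerate}
\item If $\Phi$ is false, then $\Delta(\tau)\ge1/4$ for all $\tau\ge3$.
\item If $\Phi$ is true, then $\Delta(\tau)\le-1/4$ for all $\tau\in[0,\tau_*]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the program of Lemma~\ref{lem:qbf} and put $A=H^L/m_{L-1}$, so that $\ln A=O(L\ln H)$. Apply Lemma~\ref{lem:embed} with $N=c_\varepsilon(L\log_2H)^2$, where $c_\varepsilon$ is a large integer depending only on $\varepsilon$. By~\eqref{eq:chi},
\[
\ln\chi_0\le N\ln2+O(L\ln N+\ln H).
\]
Choosing $q=4/\varepsilon$ in~\eqref{eq:bar} gives, for large $c_\varepsilon$,
\[
\bar\tau\le\frac{N\ln2}{1-\varepsilon/2}\le2N .
\]
For large $c_\varepsilon$ we can also compute an integer $\tau_*\ge3$ with
\[
(1-\varepsilon/2)N\ln2\le\tau_*\le N\ln2-\ln(2A).
\]
Then $\tau_*\ge(1-\varepsilon/2)^2\bar\tau\ge(1-\varepsilon)\bar\tau$.

Suppose that $\Phi$ is false. On $[3,2N]$, \eqref{eq:readout} gives $\Delta_v\ge1/2-5e^{-3}>1/4$, and the other margins are at least $1/2$. For $\tau\ge2N$, \eqref{eq:bar} gives $\Delta\ge1/2$.

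Suppose that $\Phi$ is true. On $[0,1]$, $Y\le0$ gives $\Delta_v\le3/2-5/e<-1/4$. On $[1,\tau_*]$ we have $Y(H\tau)\le-m_{L-1}$, and hence
\[
\Delta_v(\tau)\le\tfrac32-e^{-\tau}2^N/A\le-\tfrac12 . \qedhere
\]
\end{proof}

\begin{remark}
The purpose of early termination is to limit the gain, and the two cases differ greatly in this respect. Fix the parameters in~\eqref{eq:gain}. In the first case one can stop at a gain that does not depend on the instance. In the second, every correct termination needs a gain of at least a constant times $\chi_0^{(1-\varepsilon)/(2+2h)}$. This follows from $\bar\tau\ge\ln\chi_0$ and $T_s/(T_s-t)=e^{(\tau-\gamma t)/(2+2h)}$.
\end{remark}

\begin{theorem}\label{thm:complexity}
Consider~\eqref{eq:dbmc} without disturbances, with rational data written in binary.
\begin{enumerate}
\item Given a weighted graph, an initial state, $\tau_s\ge0$ and $\delta>0$, with the promise $|\Delta(\tau_s)|\ge\delta$, it is PSPACE-complete to decide whether $\Delta(\tau_s)>0$. Hardness holds on the graphs $\Gamma_L$ with $\tau_s=3$ and $\delta=1/4$.
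\item Assume $\mathrm P\ne\mathrm{PSPACE}$ and fix $\varepsilon\in(0,1)$. Let a polynomial-time rule assign to each instance $(\Gamma_L,x(0))$ a rational $\tau_s\ge0$ with $\Delta(\tau_s)>0$. Then it returns $\tau_s>\max\{3,(1-\varepsilon)\bar\tau\}$ on infinitely many instances for which $\Delta\ge1/4$ throughout $[3,\infty)$.
\item Assume $\mathrm{NP}\ne\mathrm{PSPACE}$. Then no sound system of polynomial-size certificates for $\Delta(3)>0$, checkable in polynomial time, covers all instances $(\Gamma_L,x(0))$ for which $\Delta\ge1/4$ throughout $[3,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Hardness in 1) follows from Theorem~\ref{thm:gap}, since PSPACE is closed under complement. For membership we use Euler's method, as in~\cite{ko}. Write the flow as $x'=\mathcal T(x)-x$, where the Bellman map $\mathcal T$ is nonexpansive in the maximum norm. Euler steps of length at most $1$ are nonexpansive, and hence so is the flow. Thus $\|x'(\tau)\|\le\Omega:=\|x'(0)\|$, and $x'$ is $2\Omega$-Lipschitz.

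Take $J\ge\tau_s$ steps of length $\tau_s/J$, rounding each within $J^{-2}$. Each step adds an error of at most $(\Omega\tau_s^2+1)/J^2$. For a suitable integer $J$ of polynomial bit length, the total error is below $\delta/2$. This determines the sign of $\Delta(\tau_s)$, and only the current state and a counter are stored.

For 2), apply the rule to the instances of Theorem~\ref{thm:gap}. If $\Phi$ is true, it must return $\tau_s>\tau_*$. If the claim failed, it would return $\tau_s\le\tau_*$ on all but finitely many of the instances arising from false formulas. Comparing $\tau_s$ with $\tau_*$ would then decide $\Phi$ in polynomial time. In 3), such certificates would place the set of false formulas in NP.
\end{proof}

In practice all non-source nodes are often initialized at one large value. This does not remove the difficulty, because the program can be moved into the weights.

\begin{theorem}\label{thm:uniform}
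Theorem~\ref{thm:gap} also holds for a directed acyclic graph of bounded degree whose topology depends only on $L$, with computed rational weights $w_{ij}\ge1$ and a common initial value $x_i(0)=X$ for all $i\in S_2$.
\end{theorem}

The proof modifies that of Lemma~\ref{lem:embed} and is given in the Appendix.

\begin{remark}\label{re:scope}
The Euler computation above takes time polynomial in the input length and the numerical values of $\Omega$, $\tau_s$ and $1/\delta$. Large initial errors or small margins are therefore essential for hardness. Also, Theorem~\ref{thm:complexity} concerns times computed in advance. It does not exclude a mechanism that observes the running network and then decides to stop.
\end{remark}

\section{Example}\label{sec:example}

The constructions involve numbers of very different sizes, so we illustrate them by an exact calculation instead of a simulation. Consider Lemma~\ref{lem:gate} with $P=Q=8$ and $k_0=3$, and normalize the data mass to $1$. A bit $b$ places its pulse at position $0$ if $b=1$, and at position $7$ otherwise. A second bit $b'$ uses positions $1$ and $6$ in the same way. Let $g$ be the sum of these pulses. The gate computes
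\[
U(s)=\frac{153}{16}+\int_0^s\Big(\frac94-g-C_{8,7/2,16}\Big).
\]
For all four inputs $U(8)=U(0)$, so the data leave no trace in the next block. During the clock pulse, that is, for $0\le y\le1/2$,
\[
U\big(\tfrac{15}4-y\big)=2-b-b'-\big(\tfrac94y-192y^2+256y^3\big).
\]
This is negative exactly when $b=b'=1$ and $0<y<(12-3\sqrt{15})/32\approx0.0119$. Elsewhere in the block $U\ge0$. Hence $(-U)_+$ is a pulse representing $b\wedge b'$. Its mass is about $5.3\times10^{-5}$. Such a loss occurs at every level, which explains the size of the initial errors.

\section{Conclusion}\label{sec:conclusion}

Although the limit of DBMC is a shortest path computation, its transient can evaluate quantified Boolean formulas on a periodic unit-weight strip. For initial states written in binary, the termination bound of~\cite{hzm} can be very conservative there. Unless $\mathrm P=\mathrm{PSPACE}$, however, no polynomial-time rule can always save a fixed fraction of its accumulated gain, even when almost all of it could be saved. We have not optimized the width $W$, and the construction uses nodes with several true parents. The complexity on planar grids, and on unit-weight graphs with unique shortest paths, is not settled here.

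\begin{thebibliography}{99}
\bibitem{bellman} R.~Bellman, ``On a routing problem,'' \emph{Quart. Appl. Math.}, vol.~16, no.~1, pp.~87--90, 1958.
\bibitem{zhang} Y.~Zhang and S.~Li, ``Distributed biased min-consensus with applications to shortest path planning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~10, pp.~5429--5436, 2017.
\bibitem{abf} Y.~Mo, S.~Dasgupta, and J.~Beal, ``Robustness of the adaptive Bellman--Ford algorithm: Global stability and ultimate bounds,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~10, pp.~4121--4136, 2019.
\bibitem{lyap} Y.~Mo and L.~Yu, ``A Lyapunov analysis of the continuous-time adaptive Bellman--Ford algorithm,'' \emph{Syst. Control Lett.}, vol.~157, 105045, 2021.
\bibitem{pt} Y.~Mo, H.~Wang, S.~Li, and W.~Yu, ``The distributed biased min-consensus protocol revisited: Pre-specified finite time control strategies and small-gain based analysis,'' \emph{IEEE Trans. Autom. Control}, 2025.
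\bibitem{gabf} Y.~Mo, J.~Qin, and S.~Dasgupta, ``Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman--Ford algorithm,'' arXiv:2607.26424, 2026.
\bibitem{hzm} Z.~Huang, W.~Zhou, and Y.~Mo, ``An early termination strategy for the distributed biased min-consensus protocol under disturbances,'' arXiv:2509.19832, 2025.
\bibitem{kawamura} A.~Kawamura, ``Lipschitz continuous ordinary differential equations are polynomial-space complete,'' \emph{Comput. Complexity}, vol.~19, no.~2, pp.~305--332, 2010.
\bibitem{ko} K.-I Ko, ``On the computational complexity of ordinary differential equations,'' \emph{Inform. Control}, vol.~58, pp.~157--194, 1983.
\bibitem{simplex} J.~Fearnley and R.~Savani, ``The complexity of the simplex method,'' in \emph{Proc. STOC}, 2015.
\bibitem{vi} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi, ``On the complexity of value iteration,'' in \emph{Proc. ICALP}, 2019.
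\bibitem{ctmdp} R.~Majumdar, M.~Salamati, and S.~Soudjani, ``On decidability of time-bounded reachability in CTMDPs,'' in \emph{Proc. ICALP}, 2020.
\bibitem{qbf} L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. STOC}, 1973, pp.~1--9.
\end{thebibliography}

\appendix

\textbf{Proof of Lemma~\ref{lem:embed}:}
\emph{Step 1: finite coefficients.} Put $\tilde F_{\ell\alpha}(\tau)=H^{-\ell}F_{\ell\alpha}(H\tau)$ and $\tilde c_{\ell\alpha\beta}=H^{-\ell}c_{\ell\alpha\beta}$, with $\tilde c_{L\alpha\beta}=0$. These again satisfy~\eqref{eq:program}. Induction on $\ell$ gives
\[
|\tilde F_{\ell\alpha}(\tau)|+R\le R\sum_{k\le\ell}\frac{\tau^k}{k!}\le R(1+\tau)^L\le\frac Z2
\]
for $\tau\le2N$. Replace every infinite $\tilde c_{\ell\alpha\beta}$ by $Z$. On $[0,2N]$ the new terms in each minimum are at least $Z/2$, while the old finite terms are at most $Z/2$. Thus~\eqref{eq:program} still holds there. We work on this interval from now on.

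\emph{Step 2: an acyclic system.} Give $o$ and $o'$ rank $-1$, give $(\ell,\alpha,\beta)$ and $\pi_\ell$ rank $\ell$, and give $v$ rank $L+1$. The \emph{restricted system} is~\eqref{eq:dbmc} with $\mathcal N_i$ replaced by $\mathcal P_i$ for all $i\in S_2\setminus\{v\}$. Without disturbances, $f_i=e^\tau e_i$ obeys
\begin{equation}\label{eq:restricted}
\begin{aligned}
f_i'&=\min_{j\in\mathcal P_i}f_j,\qquad i\in S_2\setminus\{v\},\\
f_v'&=\min\{f_{\pi_L},\,f_{v'}+e^\tau\}.
\end{aligned}
\end{equation}
Define polynomials by $B_0'=0$, $B_{\ell+1}'=B_\ell$ and $B_\ell(0)=2(\ell+1)2^NZ$. By Step 1, a solution of~\eqref{eq:restricted} is given by $f_o=f_{o'}=0$ and
\begin{align*}
f_{(\ell,\alpha,\beta)}&=B_\ell+2^N(\tilde F_{\ell\alpha}+\tilde c_{\ell\alpha\beta}),\\
f_{\pi_\ell}&=B_\ell\quad(\ell<L),\qquad f_{\pi_L}=B_L+5,
\end{align*}
with $f_v$ determined by $f_v(0)=(2L+3)2^NZ$. Denote this solution by $\hat x=p+e^{-\tau}f$. Its margin at $v$ is
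\begin{equation}\label{eq:ideal}
1+e^{-\tau}(f_{v'}-f_{\pi_L})=1+e^{-\tau}\big(2^NH^{-L}Y(H\tau)-5\big).
\end{equation}

\emph{Step 3: the other margins.} We claim that $f_i\ge f_j$ whenever $i$ has rank $\ell+1$ and $j$ has rank $\ell$. This holds at $\tau=0$, because for $0\le\ell\le L$ the initial values of rank $\ell$ are within $2^NZ$ of $B_\ell(0)$. For $\ell=-1$ both functions are constant. For $\ell\ge0$, induction on $\ell$ gives
\[
f_i'\ge\min_{\operatorname{rank}k=\ell}f_k\ge\max_{\operatorname{rank}k=\ell-1}f_k\ge f_j',
\]
which proves the claim.

Let $i\in S_2\setminus\{v\}$, $j\in\mathcal N_i\setminus\mathcal P_i$ and $j^*\in\mathcal P_i$. Then $j$ has higher rank than $j^*$, and $p_j\ge p_{j^*}+1$. Hence $\hat x_j\ge\hat x_{j^*}+1$. The margin of $\hat x$ at $i$, evaluated in the full graph, is therefore at least $1$.

\emph{Step 4: rounding and disturbances.} Replace the initial state of each node $(\ell,\alpha,\beta)$ by a multiple of $1/8$ within $1/8$ of it. The stated coefficient accuracy suffices for this, and all other initial states are integers. Assumption~\ref{ass:over} and~\eqref{eq:chi} hold.

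Let $x$ solve the restricted system from this state under an admissible disturbance. Let $n_i$ be the largest number of edges on a path from $i$ to $o$ in the restricted graph. Then $n_i=p_i\le D-1$ for $i\ne v$, and $n_v=D$. By variation of constants, $x_i(\tau)$ is a weighted average of $x_i(0)$ and the past best offers. Induction on $n_i$ therefore gives
\[
|x_i-\hat x_i|\le\tfrac18+un_i .
\]
An offer from a true parent changes by at most $\frac18+u(D-1)$, and any other offer by at most $\frac18+u(D+1)$. Each margin changes by at most $\frac14+2uD=\frac12$. In particular, no omitted edge attains a minimum, so $x$ is the solution on $\Gamma_L$. The conclusions follow from~\eqref{eq:ideal} and Step 3.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:seed}:}
Take the phase $\xi$ of a seed at level $\ell$ in $[0,H)$. The negative of the seed is the minimum of $0$ and the parabolas
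\[
3M\big(16(s-\xi-kH)^2-1\big),\qquad k\in\mathbb Z .
\]
Keep only $k=-1,0,1$. This does not change the minimum on $[0,H]$ and does not decrease it elsewhere. Each parabola is a second antiderivative of a constant, so it costs one lane at each of the levels $\ell-1$ and $\ell$. The operation~\eqref{eq:program} is monotone, and its value at $s$ depends only on the inputs on $[0,s]$. Induction on the level completes the proof.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:clock}:}
\emph{Step 1: restoring the pulse shape.} Let $g$ be continuous, $Q$-periodic and available at level $\ell$. Suppose that on $[\xi-Q/2,\xi+Q/2]$ it has mass $M$ and centroid $\xi$, and vanishes farther than $3Q/16$ from $\xi$. We show that for $0\le a\le1/4$ the function
\begin{equation}\label{eq:reshape}
\frac M{2Q}\sum_{k\in\mathbb Z}\big(a^2-(s-\xi-Q/2-kQ)^2\big)_+
\end{equation}
is available at level $\ell+2$, using one lane per level.

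For $|s|\le Q/2$ define
\[
U(\xi+s)=\frac M{2Q}\Big(s^2+\frac{Q^2}4\Big)-\frac12\int_{-Q/2}^{Q/2}|s-y|\,g(\xi+y)\,\mathrm dy .
\]
Then $U''=M/Q-g$. For $|s|\ge3Q/16$ the integral equals $M|s|$, so
\[
U(\xi+s)=\frac M{2Q}\Big(\frac Q2-|s|\Big)^2 .
\]
Both $U$ and $U'$ vanish at $\xi\pm Q/2$. The periodic extension of $U$ is thus a second antiderivative of the signal $M/Q-g$. For $|s|\le3Q/16$ the integral is at most $3MQ/16$, by convexity in $s$. There $U\ge MQ/32\ge Ma^2/(2Q)$. Consequently $\min\{0,U-Ma^2/(2Q)\}$ is the negative of~\eqref{eq:reshape}.

Each pulse in~\eqref{eq:reshape} has mass $2Ma^3/(3Q)$, which can be given any value in $[0,M/(96Q)]$. For $a=1/4$ the function is the clock $C_{Q,\xi+Q/2,M/(96Q)}$.

\emph{Step 2: choosing the phase and mass.} A \emph{bank} of period $Q$ at level $\ell$ consists of the eight available clocks with phases $0,Q/8,\dots,7Q/8$ and mass $2Hm_\ell$. We show that a bank yields any $C_{Q,\xi,M'}$ with $0<M'\le2Hm_{\ell+4}$ at level $\ell+4$.

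Write $\xi=(1-\lambda)\xi_1+\lambda\xi_2$, where $\xi_1,\xi_2$ are consecutive multiples of $Q/8$ and $0\le\lambda\le1$. Apply Step 1 to the clocks with these two phases, choosing output masses $96QM'(1-\lambda)$ and $96QM'\lambda$. This is possible because $m_{\ell+4}\le m_\ell/(96Q)^2$.

The centers of the resulting pulses are $Q/8\ge1/2$ apart, so the maximum of the two functions is their sum. It has mass $96QM'$ and centroid $\xi+Q/2$. Its support in one period lies within $Q/8+1/4\le3Q/16$ of that centroid. A second application of Step 1, with $a=1/4$, gives $C_{Q,\xi,M'}$. At most two lanes per level are used.

\emph{Step 3: supplying the clocks.} By Step 2, a bank reproduces itself four levels later. For $Q\ge8$ it can instead produce a bank of period $Q/2$, since
\[
C_{Q/2,\xi,M'}=\max\{C_{Q,\xi,M'},\,C_{Q,\xi+Q/2,M'}\}.
\]
For each $\ell\in\{\ell_0-4,\dots,\ell_0-1\}$, start with a bank of seeds at level $\ell-4\log_2(H/Q)\ge\ell_0-K+4$. Repeated halving gives a bank of period $Q$ at level $\ell$. Keep reproducing these four banks, and obtain each requested clock from the bank four levels below it. This takes $O(J)$ lanes per level.

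All masses are at most $2H$ and all periods at most $H$. The formulas for $U$ and for the seed parabolas then show that all constants are $O(H^3)$.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:gate}:}
Put $m=m_\ell$, $M=2Qm$ and $\sigma=2m+2m/P$. Since $P\ge2$, we have $2m\le\sigma\le3m$. Let $g$ carry $\mathcal A$, and let $C$ be the given clock. Their supports are disjoint, so $\sigma-g-C$ is a signal. Let $U$ be its antiderivative on $\mathbb R$ with
\begin{equation}\label{eq:gateinit}
U(0)=2m\big(\lfloor k_0/P\rfloor+1\big)+M-\sigma\big(k_0+\tfrac34\big).
\end{equation}

For $k=k_0+jQ$, let $\nu_k\in\{0,1,2\}$ count the elements of $\mathcal A$ that lie in the block of $k$ and exceed $k$. The integrals of $g$ and $C$ from $0$ to $k+\frac34$ are $2m(\lfloor k/P\rfloor+1)-m\nu_k$ and $M(j+1)$, respectively. Since $\sigma Q=M+2mQ/P$, we obtain
\[
U\big(k+\tfrac34\big)=m\nu_k .
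\]

For $0\le y\le Q-\frac12$, the clock vanishes on $[k+\frac34,k+\frac34+y]$. Data pulses can begin no earlier than $\frac12,\frac32,\dots$ after the left endpoint, so at most $2y$ of them meet this interval. Thus
\[
U\big(k+\tfrac34+y\big)\ge m\nu_k+\sigma y-2my\ge0 .
\]
Hence $U$ can be negative only during a clock pulse. There $g=0$, and for $0\le y\le\frac12$,
\begin{align*}
U\big(k+\tfrac34-y\big)&=m\nu_k-\psi(y),\\
\psi(y)&=\sigma y-M(12y^2-16y^3).
\end{align*}
On this range,
\[
2my-24Qmy^2\le\psi(y)\le\sigma y-4My^2\le\frac{\sigma^2}{16M}<m .
\]
The upper bound shows that $U>0$ during the pulse if $\nu_k\ge1$. The lower bound gives
\[
\int_0^{1/2}\psi_+\ge\frac m{432Q^2}\ge m_{\ell+1}.
\]
There is therefore a unique $\kappa\in[0,m)$ with
\begin{equation}\label{eq:kappa}
\int_0^{1/2}(\psi-\kappa)_+=m_{\ell+1}.
\end{equation}
The function $-\min\{0,U+\kappa\}$ is available at level $\ell+1$. It has a pulse of mass $m_{\ell+1}$ at each $k\in\mathcal B$ with $\nu_k=0$, and vanishes elsewhere. The constants $\sigma$, $U(0)$ and $\kappa$ are $O(H)$ and independent of $\mathcal A$.\hfill$\square$

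\medskip
\textbf{Proof of Lemma~\ref{lem:qbf}:}
We construct a seeded program. Steps 1--3 assume that the required clocks are available, and Step 4 supplies them.

\emph{Step 1: registers.} For a bit sequence $b=(b_k)_{k\in\mathbb Z}$ and a block length $P$, put
\[
\mathcal S(b,\theta,r)=\{kP+r:\ b_k=\theta\}.
\]
Let $0\le\lambda$ and $\lambda+3\le\mu<P$. A \emph{register} with window $[\lambda,\mu]$ stores $b$ if these sets are carried for both $\theta\in\{0,1\}$ and all $r\in\{\lambda,\lambda+1,\mu-1,\mu\}$.

Suppose that $b$ and $b'$, possibly equal, are stored with the same block length and window. For bits $\theta,\theta'$, the disjoint union
\begin{align*}
\mathcal A={}&\mathcal S(b,\theta,\lambda)\cup\mathcal S(b',\theta',\lambda+1)\\
&\cup\mathcal S(b',1-\theta',\mu-1)\cup\mathcal S(b,1-\theta,\mu)
\end{align*}
has exactly two elements per block. For $\lambda+2\le r\le\mu-2$, Lemma~\ref{lem:gate} with $\mathcal B=r+P\mathbb Z$ carries
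\begin{equation}\label{eq:read}
\{kP+r:\ b_k=\theta,\ b'_k=\theta'\}
\end{equation}
at the next level. If $4P\le H$ and $d\in\{0,1,2,3\}$, the choice $\mathcal B=dP+r+4P\mathbb Z$ gives the part of~\eqref{eq:read} with $k\equiv d\pmod4$.

\emph{Step 2: operations.} Each of the following operations uses a bounded number of gates and clocks, provided its new window has at least four positions.

\emph{Create.} A constant sequence can be stored with any window. Each required set is empty or a residue class, and a residue class is carried by a clock of mass $m_\ell$.

\emph{Combine.} For any Boolean function $\omega$, disjoint unions of the sets~\eqref{eq:read} store $\omega(b_k,b'_k)$ at the next level, with window $[\lambda+2,\mu-2]$. In particular, we can \emph{hold} a sequence unchanged for one level.

\emph{Split.} Suppose that $\mu=P-1-\lambda$. For any map $\omega:\{0,1\}\times\{0,1,2,3\}\to\{0,1\}$, we can store $\hat b_{4k+d}=\omega(b_k,d)$ at the next level, with block length $P/4$ and window $[\lambda+2,P/4-3-\lambda]$. Indeed, for each position $r'$ of this window, $r=dP/4+r'$ lies in $[\lambda+2,\mu-2]$. The required sets are thus disjoint unions of sets~\eqref{eq:read}.

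\emph{Merge.} Suppose that $4P\le H$, and that $b_{4k}=b_{4k+3}$ and $b_{4k+1}=b_{4k+2}$ for all $k$. Put $r=\lambda+2$. After one level, Step 1 carries the sets
\[
\mathcal S_{d,\theta}=\{(4k+d)P+r:\ b_{4k+d}=\theta\}.
\]
The union $\mathcal S_{0,\theta}\cup\mathcal S_{1,\theta'}\cup\mathcal S_{2,1-\theta'}\cup\mathcal S_{3,1-\theta}$ has exactly two elements in every block of length $4P$. For $P+r<r'<2P+r$, Lemma~\ref{lem:gate} therefore carries
\[
\{4kP+r':\ b_{4k}=\theta,\ b_{4k+1}=\theta'\}
\]
after a second level. Taking disjoint unions, we store any Boolean function of $(b_{4k},b_{4k+1})$, with block length $4P$ and window $[P+r+1,2P+r-1]$.

\emph{Step 3: evaluating the formula.} Let $P_j=4^jP_0$ and $H=P_n$, where the power of two $P_0$ is chosen in Step 4. Let $d_1,\dots,d_n$ be the base-$4$ digits of $k\bmod4^n$, least significant first. Put $z_j(k)=1$ if $d_j\in\{1,2\}$, and $z_j(k)=0$ otherwise. This is the mirrored order of~\cite{kawamura}.

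In the first phase, a register of block length $P$ at level $\ell$ has window $[2\ell,P-1-2\ell]$. Combine and Split preserve this form. Create a clause register equal to $0$ and a formula register equal to $1$, both of block length $P_0$. Then process the literals of $\varphi$ one at a time.

For a literal in $z_j$, create a constant register of block length $P_n$ and split it $n$ times. The split from $P_i$ to $P_{i-1}$ introduces the digit $d_i$. For $i=j$ let $\omega(b,d)$ be the indicator of $d\in\{1,2\}$, and otherwise let $\omega(b,d)=b$. The register then stores $z_j(k)$ with block length $P_0$. Replace the clause register by its disjunction with the literal, and discard the literal's register. At the end of each clause, replace the formula register by its conjunction with the clause register, and reset the latter to $0$. At most three registers are in use at any level. Finally the formula register stores
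\[
b^{(0)}_k=\varphi(z_1(k),\dots,z_n(k)).
\]

In the second phase, keep only this register and merge it $n$ times. Let $b^{(j)}_k$ be the conjunction of $b^{(j-1)}_{4k}$ and $b^{(j-1)}_{4k+1}$ if $\mathsf Q_j=\forall$, and their disjunction otherwise. By induction, $b^{(j)}_k$ is the value of $\mathsf Q_jz_j\cdots\mathsf Q_1z_1\,\varphi$ when $z_{j+1},\dots,z_n$ are read from the $n-j$ lowest digits of $k$. In particular, $b^{(j)}_{4k+d}$ depends on $d$ only through whether $d\in\{1,2\}$, so the next merge is legitimate. The sequence $b^{(n)}$ has block length $H$ and is constant, equal to the truth value of $\Phi$.

\emph{Step 4: bounded width.} Divide the levels into rounds of $K$ levels, and leave the first round idle. At the start of each later round, perform one operation of Step 3. Hold every register in use whenever it is not being changed. The number $J_0$ of rounds is $O(|\Phi|^2)$ and does not depend on $P_0$. Put
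\[
L=J_0K+1=J_0(8n+4\log_2P_0)+1,
\]
and let $P_0$ be the least power of two with $P_0\ge8L$. Then $P_0$, $L$ and $\log H$ are polynomial in $|\Phi|$.

In the first phase every window has at least $P_0-4L$ positions. Each merge creates a window with at least $P_0-1$ positions, and at most $4K$ of them are lost before the next merge. All windows are therefore large enough.

Each round uses at most three periods, and a bounded number of clocks per level, of mass at most $2Hm_\ell$. Apply Lemma~\ref{lem:clock} separately to each round and each of its periods. A level contains clock lanes only for its own round and the next. The width is thus bounded by an absolute constant, and remains so when Lemma~\ref{lem:seed} removes the seeds.

\emph{Step 5: the output.} Let $g$ carry $\mathcal S(b^{(n)},1,\lambda)$ at level $L-1$, where $\lambda$ is the left end of the final window. After removal of the seeds, $-g$ becomes a signal $\hat F\ge-g$, with equality on $[0,H]$. Define $Y(s)=\int_0^s\min\{0,\hat F\}$. If $\Phi$ is false, then $g=0$ and hence $Y=0$. If $\Phi$ is true, then $g$ has exactly one pulse in $[0,H]$. In this case $Y$ is nonincreasing, $Y(0)=0$ and $Y(H)=-m_{L-1}$.

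\emph{Step 6: computing the coefficients.} Neither the connections nor the constants depend on the stored sequences, so the construction never evaluates $\Phi$. Each finite coefficient is a sum of a bounded number of constants from Lemmas~\ref{lem:seed}--\ref{lem:gate}, and is therefore $O(H^3)$.

All clock phases and masses are prescribed rationals of polynomial bit length. In Lemma~\ref{lem:clock} the half-widths $a$ are cube roots of rationals. The constants $U(0)$, $U'(0)$ and $Ma^2/(2Q)$ there are explicit piecewise polynomial expressions in at most two half-widths, with rational coefficients. In Lemma~\ref{lem:gate}, $\sigma$ and~\eqref{eq:gateinit} are rational, and $\kappa$ is determined by~\eqref{eq:kappa} with a cubic $\psi$.

Thus each constant is the unique solution of one of finitely many fixed semialgebraic conditions, with rational parameters of polynomial bit length. After eliminating quantifiers from these fixed conditions, comparing a constant with a rational amounts to evaluating a fixed list of polynomials. Bisection gives any required number of bits in polynomial time.\hfill$\square$

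\medskip
\textbf{Proof of Theorem~\ref{thm:uniform}:}
Start from the restricted graph in the proof of Lemma~\ref{lem:embed}. Delete $o'$, and give every node of rank $0$ an edge to $o$. The resulting graph is acyclic and has bounded degree. Every edge lowers the rank by one, so its effective diameter is $L+3$ for all positive weights.

Use the same solution of~\eqref{eq:restricted}, but with
\[
B_\ell(0)=3(L+1-\ell)2^NZ,\qquad f_v(0)=0 .
\]
Round its initial values as before, and call them $e_i(0)$. Among non-source nodes, they decrease by at least $1$ from each rank to the next. Put $X=(3L+5)2^NZ$, $p_o=0$, and $p_i=X-e_i(0)$ for $i\ne o$. Define
\[
w_{vv'}=p_v-p_{v'}+1,\qquad w_{ij}=p_i-p_j\ \text{ on all other edges}.
\]
All weights are at least $1$, and $p$ satisfies~\eqref{eq:bellman}, so it is the distance vector. Every edge except $(v,v')$ leads to a true parent, and that edge is worse by exactly $1$. Moreover, $x_i(0)=p_i+e_i(0)=X$ for every $i\ne o$.

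The undisturbed error equations are again~\eqref{eq:restricted}. Formula~\eqref{eq:ideal} does not depend on the values $B_\ell(0)$, and the estimates for rounding and disturbances still apply. Hence~\eqref{eq:chi} and~\eqref{eq:readout} hold, while $\Delta_i=+\infty$ for $i\in S_2\setminus\{v\}$. The hypotheses preceding~\eqref{eq:bar} hold as well. The proof of Theorem~\ref{thm:gap} now applies without change.\hfill$\square$

\end{document}
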